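# Reward-Driven Variable Plays in the Pursuit-Evasion Game: Last-Iterate Convergence of Exponential Weights to a Mixed Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pursuit-evasion game of Wang and Masoud, the attacker runs Exp3, the defender runs Exp3.M-VP, and a scaling function sets the number of scans from a moving average of rewards. We ask what this feedback does to the players' strategies. We show that it can make them converge almost surely, from any positive initial weights, to a mixed Nash equilibrium, although exponential weights cannot stabilize such an equilibrium in a fixed game. Suppose that the mean budget increases with the average reward and that the equilibrium is nondegenerate. Then convergence holds whenever the locations have distinct rewards, for all but finitely many values of the attacker's learning parameter. Under an explicit nonresonance condition it also holds for tied rewards, where the linearized dynamics have undamped modes. If the mean budget is constant or all rewards are equal, the same algorithms almost surely stay away from a fully mixed equilibrium.

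## I. Introduction

An intrusion monitoring system can scan only a few of its sensors at a time, and it is natural to give it more resources when recent attacks have been costly. Wang and Masoud [1] modeled this situation as a repeated game between two bandit learners. Their analysis treats the number of scans as given. For heterogeneous rewards, it places the attacker's average reward in an interval determined by the smallest and largest budgets.

In their model, however, the budget is part of a closed loop. Attacks determine rewards, rewards determine the budget, and the budget changes what the attacker learns. We ask whether the strategies settle down once this loop is closed. One would expect them not to, since exponential weights cycle in zero-sum games and the loop controls only one number.

This work makes three contributions. First, we show that an increasing scaling function dissipates the relative entropy to equilibrium, and we prove that this single source of damping stops every oscillation. Neither algorithm needs optimism or an added regularizing term, and the scaling function needs no knowledge of the equilibrium. The attacker's limiting reward then has an exact formula. Second, we cover tied rewards, where some oscillations are invisible to the budget at first order. Finally, we prove almost sure non-convergence when either the feedback or the heterogeneity is removed.

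## II. Literature Review

Exp3 is due to Auer et al. [2], and Uchiya et al. [3] extended it to multiple plays. Wang and Liu [4] applied such algorithms to hide-and-seek. Fouché et al. [5] studied a reward-dependent number of plays for a single stochastic learner. Threshold equilibria like the one below are standard in static hide-and-seek games; see Bahamondes and Dahan [6].

For fixed zero-sum games with an interior equilibrium, Mertikopoulos et al. [7] showed that continuous-time regularized learning is recurrent. Bailey and Piliouras [8] showed that multiplicative weights move away from equilibrium. The closest result with bandit feedback is that of Giannou et al. [9]: under regularized learning, no mixed equilibrium is stochastically asymptotically stable. Last-iterate convergence with bandit feedback has been obtained with algorithms designed for that purpose [10], [11].

Feedback has also been used in games with two actions, through variable learning rates by Bowling and Veloso [12] and through an evolving environment by Weitz et al. [13]. Our energy identity is an instance of damping control in the sense of Jurdjevic and Quinn [14]. In such arguments the difficulty is to identify the orbits that lose no energy. Alishah et al. [15] study these orbits for dissipative replicator systems by graph reduction. To our knowledge, no earlier result shows that a reward-driven budget makes bandit exponential weights converge to a mixed equilibrium.

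We borrow four further ideas: the residue argument behind Ax's theorem [16], the Butler–McGehee argument [17], the ODE method [18], and Pemantle's approach to non-convergence [19].

## III. System Model and Problem Formulation

### A. System Model

There are $N$ locations with rewards $1\ge\mu_1\ge\dots\ge\mu_N>0$. At time $t$ the defender receives a budget $M_t\in\{a,\dots,b\}$, where $1\le a\le b<N$. It scans a set $J_t$ of $M_t$ locations, with marginals $\beta(t)$. The attacker draws a location $I_t$ from $\alpha(t)$, independently of $(M_t,J_t)$ given the past. The reward $\mu_{I_t}$ goes to the defender if $I_t\in J_t$, and to the attacker otherwise. The attacker and the defender form the respective estimates

$$
\hat x_i(t)=\frac{\mu_i\mathbf 1\{I_t=i\notin J_t\}}{\alpha_i(t)},\qquad
\hat y_i(t)=\frac{\mu_i\mathbf 1\{I_t=i\in J_t\}}{\beta_i(t)}.
$$

Write $E_t$ and $P_t$ for conditioning on the history before time $t$. Products of vectors are coordinatewise.

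The form of the scaling function is left open in [1]. We let it act on the total moving average of the defender's estimates:

$$
E_tM_t=F(Z_t),\qquad Z_t=\frac1{d_t}\sum_{s=t-d_t}^{t-1}\sum_i\hat y_i(s).
$$

Here $F:[0,\infty)\to[a,b]$ is nondecreasing and $L$-Lipschitz with $L>0$, and terms with $s\le0$ are zero. Subject to this mean, the environment may choose the law of $M_t$ in any way.

### B. Problem Formulation: Self-Consistent Equilibrium

For $K\le N$ put

$$
r^*=\Big(\sum_{i\le K}1/\mu_i\Big)^{-1},\quad z^*=Kr^*,\quad \nu=F(z^*),\quad V=z^*-\nu r^*.
$$

Set $p_i^*=r^*/\mu_i$ and $q_i^*=(1-V/\mu_i)/\nu$ for $i\le K$, and $p_i^*=q_i^*=0$ for $i>K$. Both vectors sum to one. We assume the following throughout.

**Assumption 1 (nondegeneracy).** For some $K$, which we fix, $\mu_i>V$ for $i\le K$, $\mu_i<V$ for $i>K$, and $bq_1^*<1$.

For every $F$, this holds with $K=N$ when $\mu_N/\mu_1$ is close enough to one.

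Consider the stage game whose budget $M$ has mean $\nu$ and is seen only by the defender. Attacking with $p^*$ and scanning with marginals $Mq^*$ is a Nash equilibrium of this game, because

$$
\mu_i(1-\nu q_i^*)=\min\{\mu_i,V\},\qquad \mu_ip_i^*=r^*\mathbf 1\{i\le K\}. \tag{1}
$$

It reproduces its own budget, since $\langle\mu,p^*\rangle=z^*$. Our question is whether learning converges to $X^*=(p^*,q^*)$.

Partition $\{1,\dots,K\}$ into *classes* of equal reward. A subscript $G$ denotes the common value of a quantity on the class $G$.

**Assumption 2 (nonresonance).**

1. If $G\ne G'$, $1\le k\le|G|$ and $1\le k'\le|G'|$, then $k^2(\mu_G-V)\ne k'^2(\mu_{G'}-V)$.
2. If $|G|\ge2$, then $\mu_G\ne z^*$.

This holds automatically for distinct rewards. If $F$ is strictly increasing on $[0,1]$, it also holds for almost all rewards having a prescribed partition into two or more classes. Indeed, part 2 excludes a null set. When all rewards are multiplied by $s$, the ratio $V/s$ strictly decreases in $s$, so each equality in part 1 occurs at most once on each ray.

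## IV. Algorithms for the Attacker and the Defender

We use the update rules of [1], with its constant parameters replaced by the schedules

$$
\gamma_t=\gamma_1t^{-3/4},\qquad \eta_t=\tfrac12t^{-1/3},\qquad d_t=\lceil t^{3/5}\rceil
$$

for the step size, exploration rate and window. Here $\gamma_1>0$ is arbitrary. These schedules satisfy

$$
\sum_t\gamma_t\Big(\gamma_t+\eta_t+\frac1{\eta_td_t}+d_t^2\gamma_t^2\Big)<\infty. \tag{2}
$$

Let $X_t=(p(t),q(t))$ be the normalized weights of the attacker and the defender. The initial weights are arbitrary and positive.

**Attacker (Exp3).** Let $\iota>0$ be the Hedge parameter of [1], and put $c=\ln(1+\iota)$. Then

$$
\alpha_i(t)=(1-\eta_t)p_i(t)+\eta_t/N,\qquad p_i(t+1)\propto p_i(t)e^{c\gamma_t\hat x_i(t)}.
$$

**Defender (Exp3.M-VP).** The marginals are $\beta_i(t)=M_t((1-\eta_t)q_i'+\eta_t/N)$. If taking $q'=q(t)$ makes them all less than one, we do so and set $S_t=\emptyset$. Otherwise $q'$ is the normalization of $(\min\{q_i(t),\kappa\})_i$, with $\kappa$ chosen so that $\max_i\beta_i(t)=1$, and $S_t=\{i:q_i(t)\ge\kappa\}$. The set $J_t$ is drawn by dependent rounding, and

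$$
q_i(t+1)\propto q_i(t)\exp\big(\gamma_tM_t\hat y_i(t)\mathbf 1\{i\notin S_t\}\big).
$$

## V. Adaptive Learning with a Reward-Driven Budget

**Theorem 1.** *Let $F$ be strictly increasing on $[0,1]$, and let Assumptions 1 and 2 hold. For all but finitely many $\iota>0$, almost surely,*

$$
X_t\to X^*,\qquad \alpha(t)\to p^*,\qquad \beta(t)/M_t\to q^*.
$$

*The exceptional set does not depend on the initial weights. It contains no $\iota$ for which $c$ is transcendental over $\mathbb F=\mathbb Q(\mu_1,\dots,\mu_N,\nu)$.*

In particular, by Lindemann's theorem, convergence holds whenever $\iota$, $\nu$ and the rewards are algebraic.

The mechanism is the following identity, obtained by expanding and using (1). If $\alpha$ sums to one and $\beta$ sums to $M$, then

$$
\begin{aligned}
&\langle\alpha-p^*,\mu(1-\beta)\rangle+\langle\beta-Mq^*,\mu\alpha\rangle\\
&\quad=-\frac{M-\nu}{\nu}\big(\langle\mu,\alpha\rangle-z^*\big)-\sum_{i>K}\Big[r^*\beta_i+\frac M\nu(V-\mu_i)\alpha_i\Big].
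\end{aligned} \tag{3}
$$

Apart from exploration and capping, the left side is the first-order drift of the energy

$$
H(p,q)=c^{-1}\mathrm{KL}(p^*\|p)+\mathrm{KL}(q^*\|q).
$$

A budget that rises with $\langle\mu,\alpha\rangle$ makes this drift nonpositive.

Write $z=\langle\mu,p\rangle$, $z_t=\langle\mu,p(t)\rangle$ and $r=\sum_i\mu_ip_iq_i$. Let $\mathcal V$ be the replicator field with constant budget $\nu$:

$$
\dot p_i=cp_i\big(\mu_i(1-\nu q_i)-z+\nu r\big),\qquad \dot q_i=\nu q_i(\mu_ip_i-r). \tag{4}
$$

Let $\Omega$ be the set of pairs of distributions that both have support $\{1,\dots,K\}$, viewed as a subset of $\mathbb R^{2K}$. On $\Omega$, the function $H$ has compact sublevel sets, and by (3) it is conserved by (4). Define

$$
\mathcal Z=\{X\in\Omega:\ z\equiv z^*\text{ along the orbit of }X\text{ under (4)}\}.
$$

Orbits are analytic, so $\mathcal Z$ is the common zero set in $\Omega$ of the iterated Lie derivatives $\phi_k=\mathcal V^k(z-z^*)$, $k\ge0$. These are polynomials in $(X,c)$, and finitely many of them suffice by Hilbert's basis theorem.

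The proof of Theorem 1 rests on four lemmas, proved in Appendices A–D.

**Lemma 2.** *Almost surely, $H(X_t)$ has a finite limit and $\sum_t\gamma_tD_t<\infty$, where*

$$
D_t=(F(Z_t)-\nu)^2+(F(z_t)-\nu)^2+\sum_{i>K}(p_i(t)+q_i(t))+P_t(S_t\ne\emptyset).
$$

**Lemma 3.** *If $F$ is strictly increasing on $[0,1]$, then almost surely every limit point of $X_t$ lies in $\mathcal Z$.*

**Lemma 4.** *If Assumption 2 holds and $c$ is transcendental over $\mathbb F$, then $X^*$ is an isolated point of $\mathcal Z$.*

**Lemma 5.** *Let $\mathcal X\subset(0,\infty)^n$ be semialgebraic. Let $Y$ be the set of minimizers on $\mathcal X$ of $P(x)+\sum_j\theta_j\ln x_j$, where $P$ is a real polynomial and $\theta\in\mathbb R^n$. Suppose $\theta'\in\mathbb R^n$ is orthogonal to every integer vector orthogonal to $\theta$. Then $\sum_j\theta_j'\ln x_j$ takes finitely many values on $Y$.*

*Proof of Theorem 1.* By Lemma 3, $X_t\to X^*$ whenever $\mathcal Z=\{X^*\}$. The other two limits then follow, since $bq_1^*<1$ means that capping eventually stops.

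Let $c$ be transcendental over $\mathbb F$, and suppose that $\mathcal Z'=\mathcal Z\setminus\{X^*\}$ is nonempty. This set is semialgebraic and invariant, and by Lemma 4 it is closed in $\Omega$. Hence the minimizers of $H$ on $\mathcal Z'$ form a nonempty invariant set $Y$.

If integer vectors $k,l$ satisfy $c^{-1}\langle k,p^*\rangle+\langle l,q^*\rangle=0$, then $\langle l,q^*\rangle=0$, because $c\notin\mathbb F$. By Lemma 5, $\mathrm{KL}(q^*\|q)$ takes finitely many values on $Y$, so it is constant along each orbit in $Y$. Its derivative is

$$
\nu r-(z-V)=\nu(r-r^*).
$$

Thus the set $\mathcal Z''$ of points of $\mathcal Z'$ whose orbits also satisfy $r\equiv r^*$ is nonempty. It too is semialgebraic, invariant and closed in $\Omega$.

On $\mathcal Z''$, system (4) splits into predator-prey pairs:

$$
\dot p_i=-c\nu\mu_ip_i(q_i-q_i^*),\qquad \dot q_i=\nu\mu_iq_i(p_i-p_i^*). \tag{5}
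$$

Each function $H_i=p_i-p_i^*\ln p_i+c(q_i-q_i^*\ln q_i)$ is therefore conserved on $\mathcal Z''$. Choose positive numbers $\vartheta_1,\dots,\vartheta_K$ that are linearly independent over the countable field $\mathbb F(c)$. The minimizers of $\sum_i\vartheta_iH_i$ on $\mathcal Z''$ form a nonempty invariant set $Y'$.

The $2K$ numbers $\vartheta_ip_i^*$ and $c\vartheta_iq_i^*$ satisfy no nontrivial integer relation. Lemma 5 therefore applies with every $\theta'$, and $Y'$ is finite. A finite invariant set consists of rest points. By (5) the only candidate is $X^*$, which is not in $\mathcal Z''$. This contradiction proves $\mathcal Z=\{X^*\}$.

Finally, the set of $c>0$ for which $\mathcal Z\ne\{X^*\}$ is semialgebraic, by the Tarski–Seidenberg theorem. All its elements are algebraic over $\mathbb F$, so it is countable, and hence finite. ∎

The interval in [1] can now be replaced by a single value.

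**Corollary 1.1.** *Under the conditions of Theorem 1, the time averages of the budget, the defender's reward and the attacker's reward converge almost surely to $\nu$, $\nu r^*$ and*

$$
V=\frac{K-F\big(K/\sum_{i\le K}\mu_i^{-1}\big)}{\sum_{i\le K}\mu_i^{-1}},
$$

*respectively.*

*Proof.* Lemma 2 and Kronecker's lemma give $T^{-1}\sum_{t\le T}(F(Z_t)-\nu)^2\to0$. By Theorem 1, the conditional means of the three quantities are $F(Z_t)$, $F(Z_t)r^*+o(1)$ and $z^*-F(Z_t)r^*+o(1)$. Apply the strong law for bounded martingale differences. ∎

## VI. Adaptive Learning with an Exogenous Budget or Homogeneous Rewards

Neither the feedback nor the heterogeneity can be dropped from Theorem 1.

**Theorem 6.** *Let $K=N$. Suppose that $F$ is constant or that all rewards are equal. Then for every $\iota>0$, almost surely,*

$$
\liminf_{t\to\infty}\|X_t-X^*\|>0.
$$

*Proof.* See Appendix E. ∎

The case of constant $F$ includes all i.i.d. budgets. Variation in the number of plays is therefore not enough to produce convergence.

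## VII. Numerical Example

Take $N=10$, $a=1$ and $b=3$, as in the two-player experiment of [1]. Let $F(z)=1+2\min\{z,1\}$ and $\iota=1$. If all rewards equal one, Theorem 6 shows that the strategies almost surely stay away from equilibrium.

Now lower the last reward to $0.9$. Then

$$
K=10,\quad z^*=\tfrac{90}{91},\quad \nu=\tfrac{271}{91},\quad V=\tfrac{5751}{8281}\approx0.694,\quad q_1^*\approx0.103.
$$

Assumption 1 holds. Assumption 2 holds because $k^2(1-V)>0.9-V$ for all $k\ge1$ and $z^*\ne1$. The data are rational, so Theorem 1 applies. Changing one reward makes both strategies converge almost surely, including their components on the nine identical locations.

## VIII. Conclusions

We showed that the scaling function can decide whether Exp3 and Exp3.M-VP converge. A budget that rises with the estimated rewards drives both players to a mixed equilibrium of the stage game. A budget with constant mean keeps them away from a fully mixed one.

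We have not obtained a rate of convergence, and we do not know whether the excluded resonances or values of $\iota$ are true exceptions. Equilibria that violate Assumption 1 are also not covered.

## Appendix A: Proof of Lemma 2

Below, $C$ denotes constants independent of $t$. Each update has the form $\pi^+\propto\pi e^g$. We have $\alpha_i\ge\max\{p_i/2,\eta_t/N\}$. For $i\notin S_t$ we have $q_i'\ge q_i$, and hence $\beta_i\ge M_t\max\{q_i/2,\eta_t/N\}$. So for both players

$$
0\le g_i\le C,\qquad \pi_ig_i\le C\gamma_t,\qquad E_tg_i\le C\gamma_t.
$$

It follows that

$$
\|\pi^+-\pi\|\le C\gamma_t,\qquad E_t\langle\pi,g^2\rangle\le C\gamma_t^2. \tag{6}
$$

For any distribution $\pi^\circ$,

$$
\mathrm{KL}(\pi^\circ\|\pi^+)-\mathrm{KL}(\pi^\circ\|\pi)=\langle\pi-\pi^\circ,g\rangle+\mathrm{KL}(\pi\|\pi^+), \tag{7}
$$

and the last term is at most $C\langle\pi,g^2\rangle$. Given the past and $M_t$, the linear terms in the increment of $H$ have mean $\gamma_t$ times

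$$
\langle p-p^*,\mu(1-\beta)\rangle+M_t\sum_{i\notin S_t}(q_i-q_i^*)\mu_i\alpha_i.
$$

Now $\|p-\alpha\|_1\le2\eta_t$. Also $M_tq_i\le\beta_i+b\eta_t$ outside $S_t$, and $\beta_i=1$ on $S_t$. Identity (3) therefore gives

$$
E_tH(X_{t+1})-H(X_t)\le-\frac{\gamma_t}{\nu}f_t(z_t-z^*)-\gamma_tR_t+C\gamma_t(\gamma_t+\eta_t),
$$

where $f_t=F(Z_t)-\nu$ and

$$
R_t=E_t\Big[\sum_{i>K}\Big(r^*\beta_i+\frac a\nu(V-\mu_i)\alpha_i\Big)+\sum_{i\in S_t}(1-bq_i^*)\mu_i\alpha_i\Big]\ge0.
$$

Since $F$ is nondecreasing and $L$-Lipschitz, $f_t(Z_t-z^*)\ge f_t^2/L$. Hence

$$
f_t(z_t-z^*)\ge\frac{f_t^2}{2L}-\frac L2(Z_t-z_t)^2.
$$

The variable $\sum_i\hat y_i(s)$ has conditional mean $z_s+O(\eta_s)$ and conditional second moment at most $N/\eta_s$. By (6) and the orthogonality of martingale differences,

$$
E(Z_t-z_t)^2\le C\Big(\frac1{\eta_td_t}+d_t^2\gamma_t^2+\eta_t^2\Big).
$$

By (2), $\sum_t\gamma_t(Z_t-z_t)^2<\infty$ almost surely. The Robbins–Siegmund theorem [20] now shows that $H(X_t)$ converges and $\sum_t\gamma_t(f_t^2+R_t)<\infty$.

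As $H(X_t)$ is bounded, $\inf_t\alpha_i(t)>0$ for $i\le K$. For $i>K$ we have $\alpha_i\ge p_i/2$ and $\beta_i\ge\max\{q_i/2,\mathbf 1\{i\in S_t\}\}$. Thus, on almost every path, $D_t$ is at most a constant multiple of $f_t^2+(Z_t-z_t)^2+R_t$. ∎

## Appendix B: Proof of Lemma 3

We have $\pi_i^+-\pi_i=\pi_i(g_i-\langle\pi,g\rangle)+O(\langle\pi,g^2\rangle)$. With (6), this gives

$$
\|E_tX_{t+1}-X_t-\gamma_t\mathcal V(X_t)\|\le C\gamma_t\big(\gamma_t+\eta_t+\sqrt{D_t}\big).
$$

The martingale differences $X_{t+1}-E_tX_{t+1}$ are bounded by $C\gamma_t$, so their series converges almost surely. Give step $t$ the duration $\gamma_t$. By Lemma 2 and Cauchy–Schwarz, the error accumulated over a window of bounded duration tends to zero as the window moves to infinity.

Suppose $X_{t_n}\to X$. By Gronwall's inequality, the paths starting at $t_n$ converge uniformly on bounded time intervals to the orbit of $X$ under (4). By Lemma 2, the continuous nonnegative function $(F(z)-\nu)^2+\sum_{i>K}(p_i+q_i)$ has integral zero along this forward orbit. So $z\equiv z^*$ there, and the coordinates with $i>K$ vanish. The other coordinates of $X$ are positive because $H(X_t)$ is bounded. Hence $X\in\mathcal Z$. ∎

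## Appendix C: Proof of Lemma 4

With tied rewards, linearization does not suffice. We pass to imaginary time, where oscillations become decaying exponentials that can be compared term by term.

For $i\le K$ write $p_i=p_i^*(1+u_i)$ and $q_i=q_i^*(1+w_i)$. Put

$$
A=\nu r^*=z^*-V,\quad B_i=c(\mu_i-V),\quad \omega_i=\sqrt{AB_i},\quad \xi=\nu(r-r^*).
$$

By (1),

$$
z-z^*=A\sum_iq_i^*u_i,\qquad \xi=z-z^*+A\sum_iq_i^*u_iw_i.
$$

*1) A decaying complex orbit.* The linearization of (4) at $X^*$ is

$$
\dot u_i=-B_iw_i,\qquad \dot w_i=A\Big(u_i-\sum_jq_j^*u_j\Big),
$$

on the space $\sum_ip_i^*u_i=\sum_iq_i^*w_i=0$. It has trivial kernel and preserves the positive definite Hessian of $H$. Its eigenvalues are therefore nonzero and purely imaginary.

Complexify this space, and let $\mathbf i=\sqrt{-1}$. Then $X^*$ is a hyperbolic rest point of $dX/d\tau=\mathbf i\mathcal V(X)$, with real eigenvalues. Take a closed ball around $X^*$ so small that it contains no other complete orbit and that every forward orbit staying in it tends to $X^*$. The complex zero set $\mathcal Z_{\mathbb C}$ of the $\phi_k$ is closed and invariant under this flow.

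Suppose points $X^{(n)}\in\mathcal Z\setminus\{X^*\}$ tend to $X^*$. They are real, so their forward and backward orbits are complex conjugates, and both must leave the ball. The backward times needed to first reach its boundary tend to infinity. Any limit of these first hitting points is a boundary point in $\mathcal Z_{\mathbb C}$ whose forward orbit stays in the ball.

We obtain a nonzero solution, tending to zero as $\tau\to\infty$, of

$$
u_i'=\mathbf i(1+u_i)(c\xi-B_iw_i),\qquad w_i'=\mathbf i(1+w_i)(Au_i-\xi), \tag{8}
$$

$$
\sum_iq_i^*u_i=0,\qquad \xi=A\sum_iq_i^*u_iw_i. \tag{9}
$$

The stable manifold is holomorphic. By the Poincaré–Dulac theorem, the flow on it is holomorphically conjugate to a triangular polynomial normal form [21]. Hence $u_i$ and $w_i$ are series $\sum_{\lambda>0}P_\lambda(\tau)e^{-\lambda\tau}$, convergent for large $\tau$, with polynomial coefficients and discrete exponents. They satisfy (8) and (9) term by term. The *order* of such a series is its least exponent with a nonzero coefficient, and the zero series has order $\infty$.

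*2) The unforced equations.* Fix a class $G$ and let $\epsilon_G=-\mathbf i\sqrt{A/B_G}$. With $\xi=0$, system (8) has the formal solutions

$$
u=\sum_{k\ge1}\mathsf u_ks^k,\qquad w=\epsilon_G\sum_{k\ge1}\mathsf w_ks^k,\qquad s=\chi e^{-\omega_G\tau},\quad\chi\in\mathbb C. \tag{10}
$$

Here $\mathsf u_1=\mathsf w_1=1$, and for $k\ge2$,

$$
h_{G,k}=\sum_{j=1}^{k-1}\mathsf u_j\mathsf w_{k-j},\qquad
\mathsf u_k=\frac{k+\epsilon_G}{k^2-1}h_{G,k},\qquad
\mathsf w_k=\frac{1+k\epsilon_G}{k^2-1}h_{G,k}.
$$

By induction, $h_{G,k}$ is a polynomial in $\epsilon_G$ with rational coefficients and positive constant term. The hypothesis on $c$ makes $\epsilon_G$ transcendental, so $h_{G,k}\ne0$.

*3) Comparison.* Let $\ell\in(0,\infty]$ be the order of $\xi$. Suppose the difference between $(u_i,w_i)$ and a solution (10) has order less than $\ell$. Its leading term then solves the linear unforced system, so it is a multiple of $(1,\epsilon_G)e^{-\omega_G\tau}$. Changing $\chi$ removes this term.

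Thus there is a constant $\chi_i$ for which the difference has order at least $\ell$. We take $\chi_i=0$ if $\omega_i\ge\ell$. Put

$$
m_{G,k}=\sum_{i\in G}\chi_i^k,\qquad \sigma_G=\sum_{i\in G}u_iw_i.
$$

Both factors in $u_iw_i$ have positive order, so

$$
\sigma_G=\epsilon_G\sum_{k\ge2}h_{G,k}m_{G,k}e^{-k\omega_G\tau}+(\text{order}>\ell), \tag{11}
$$

where the remainder is zero if $\ell=\infty$.

Some $\chi_i$ is nonzero. Otherwise, either $\ell=\infty$ and the solution is zero, or (9) and (11) make the order of $\xi$ exceed $\ell$.

Let $\lambda$ be the least value of $k\omega_G$ with $m_{G,k}\ne0$. By Newton's identities, the first nonzero power sum of a class has $k\le|G|$. By part 1 of Assumption 2, exactly one pair $(G,k)$ attains $\lambda$, and $\lambda\ne\omega_{G'}$ for $G'\ne G$. Fix this pair.

If $k=1$, then $\lambda=\omega_G<\ell$. The term of order $\lambda$ in $\sum_iq_i^*u_i$ is then $q_G^*m_{G,1}e^{-\lambda\tau}\ne0$, which contradicts (9). So $k\ge2$, and $\lambda$ differs from every $\omega_i$.

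*4) The first surviving harmonic.* We have $\ell\ge\lambda$, since otherwise (9) and (11) again make the order of $\xi$ exceed $\ell$. Let a hat denote the coefficient of $e^{-\lambda\tau}$. By (11), $\hat\sigma_G$ is a nonzero constant and $\hat\sigma_{G'}=0$ for $G'\ne G$. By (9), $\hat\xi=Aq_G^*\hat\sigma_G$.

Sum (8) over any class $G'$, and write $U$ and $W$ for the sums of $u_i$ and $w_i$. The products $\xi U$ and $\xi W$ have order greater than $\lambda$. Since $\lambda\ne\omega_{G'}$, the polynomials $\hat U$ and $\hat W$ are constants, and

$$
\mathbf i\lambda\hat U=c|G'|\hat\xi-B_{G'}(\hat W+\hat\sigma_{G'}),\qquad
\mathbf i\lambda\hat W=A(\hat U+\hat\sigma_{G'})-|G'|\hat\xi.
$$

Eliminating $\hat W$ gives

$$
(\omega_{G'}^2-\lambda^2)\hat U=|G'|(\mathbf i\lambda c+B_{G'})\hat\xi-B_{G'}(\mathbf i\lambda+A)\hat\sigma_{G'}.
$$

Substitute this into $\sum_iq_i^*u_i=0$ and divide by $q_G^*\hat\sigma_G$:

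$$
\sum_iq_i^*\frac{\omega_i^2+\mathbf i\lambda cA}{\omega_i^2-\lambda^2}=\frac{\omega_G^2+\mathbf i\lambda B_G}{\omega_G^2-\lambda^2}.
$$

Since $\sum_iq_i^*=1$, the real parts give

$$
\sum_i\frac{q_i^*}{\omega_i^2-\lambda^2}=\frac1{\omega_G^2-\lambda^2}\ne0.
$$

The imaginary parts then give $cA=B_G$, that is, $\mu_G=z^*$. As $|G|\ge k\ge2$, this contradicts part 2 of Assumption 2. ∎

## Appendix D: Proof of Lemma 5

Every semialgebraic set is a finite disjoint union of cells, each an analytic submanifold that is the image of an open cube under an analytic semialgebraic diffeomorphism [22]. Decompose $\mathcal X$ in this way.

Each point of $Y$ is critical for the restriction of the objective to its cell. The objective has a rational gradient, so the critical set in each cell is semialgebraic. Decompose these critical sets into cells as well. It suffices to show that $\sum_j\theta_j'\ln x_j$ is constant on each of the new cells.

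Two points of such a cell are joined within it by an analytic arc $x(s)$ whose coordinates are algebraic functions of $s$. The arc consists of critical points, so along it

$$
dP+\sum_j\theta_j\frac{dx_j}{x_j}=0.
$$

This identity extends to the compact Riemann surface of the function field $\mathbb C(s,x(s))$. Taking residues gives $\sum_j\theta_j\operatorname{ord}x_j=0$ at every point of the surface. By hypothesis, $\sum_j\theta_j'\operatorname{ord}x_j=0$ at every point too. Hence $\sum_j\theta_j'\ln|x_j|$ extends to a harmonic function on the whole surface, and is constant. ∎

## Appendix E: Proof of Theorem 6

By Lemma 2, $H(X_t)$ converges, so it suffices to prove $P(X_t\to X^*)=0$. Take a small ball $\mathcal U$ around $X^*$. For large $t$, no capping occurs in $\mathcal U$, and all marginals there are bounded away from zero. The one-step estimates below are for large $t$ and $X_t\in\mathcal U$.

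To remove the bias due to exploration, define $X_t^\circ=(p^\circ,q^\circ)$ by

$$
(1-\eta_t)p_i^\circ+\eta_t/N=p_i^*,\qquad (1-\eta_t)q_i^\circ+\eta_t/N=q_i^*.
$$

Let $H_t^\circ$ be $H$ with $X^*$ replaced by $X_t^\circ$, and let $\Gamma_t=H_t^\circ(X_t)$. Then $\Gamma_t$ is comparable to $\|X_t-X_t^\circ\|^2$.

Apply (7) to $H_t^\circ$. By (3), the linear terms have conditional mean

$$
-\frac{\gamma_t}{(1-\eta_t)\nu}(F(Z_t)-\nu)\big(\langle\mu,\alpha(t)\rangle-z^*\big),
$$

which is zero in both cases of the theorem. In each round exactly one weight is multiplied, before normalization, by a factor $e^{\Theta(\gamma_t)}$. So for some $\delta>0$,

$$
2\delta\gamma_t^2\le E_tH_t^\circ(X_{t+1})-\Gamma_t\le C\gamma_t^2.
$$

The center $X_t^\circ$ moves by $O(t^{-4/3})$ in one step. This changes the energy by at most

$$
Ct^{-4/3}\big(\sqrt{\Gamma_t}+\gamma_t\big)\le\delta\gamma_t^2+\zeta_t\Gamma_t,\qquad \zeta_t=O(t^{-7/6}).
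$$

Put $Q_t=\Gamma_t+\delta\sum_{s\ge t}\gamma_s^2$. Then

$$
-\zeta_tQ_t\le E_tQ_{t+1}-Q_t\le\zeta_tQ_t+C\gamma_t^2,\qquad (Q_{t+1}-Q_t)^2\le C\gamma_t^2Q_t.
$$

Start at a large time $n$ with $X_n\in\mathcal U$, and let $\tilde Q_t$ be $Q_t$ stopped on leaving $\mathcal U$. The sequence $\zeta_t$ is summable, and $\sum_{t\ge n}\gamma_t^2\le Q_n/\delta$. Iteration gives

$$
Q_n/2\le E_n\tilde Q_t\le CQ_n.
$$

Moreover $E_n\tilde Q_{t+1}^2\le(1+2\zeta_t)E_n\tilde Q_t^2+C\gamma_t^2E_n\tilde Q_t$, so $E_n\tilde Q_t^2\le C_1Q_n^2$, with $C_1$ independent of $n$ and $t$.

Let $\mathcal E_n$ be the event that $X_t\in\mathcal U$ for all $t\ge n$ and $X_t\to X^*$. On this event $\tilde Q_t\to0$. Uniform integrability and Cauchy–Schwarz give

$$
Q_n/2\le Q_n\sqrt{C_1P_n(\mathcal E_n^c)}.
$$

Thus $P_n(\mathcal E_n)\le1-1/(4C_1)$. This also holds when $X_n\notin\mathcal U$. Since $\mathcal E_m\subset\mathcal E_n$ for $n\ge m$, Lévy's zero-one law gives $P(\mathcal E_m)=0$ for every $m$. The union of these events is $\{X_t\to X^*\}$. ∎
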